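# Sharp Local Guarantees for Sparse Max-Affine Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a maximum of $k$ affine functions on $\mathbb R^d$ with $s$-sparse slopes, starting from a nearby initial estimate. The covariates are sub-Gaussian and anti-concentrated with exponent $\zeta$, and every piece is active with probability at least $\pi_{\min}$. The local theorem of Kanj, Kim and Lee asks for $\tilde O(k^4\pi_{\min}^{-4(1+1/\zeta)}s)$ observations. We show that a trimmed gradient method converges linearly from $\tilde O(\pi_{\min}^{-(1+1/\zeta)}s)$ observations, in a basin of relative radius $\tilde\Omega((\pi_{\min}/k)^{1/(2\zeta)})$. Its final squared error at noise level $\sigma_z$ is $\tilde O(\sigma_z^2ks\,\pi_{\min}^{-(1+2/\zeta)}/n)$. For statistical query algorithms, we prove that the sample size, the radius and the error are each optimal up to logarithmic factors. For Gaussian covariates and well-spread slopes, $\tilde O(s/\pi_{\min})$ observations suffice and the relative radius is inverse logarithmic. With balanced pieces, this lowers the sample size from $k^{16}s$ to the parameter count $ks$, up to logarithmic factors.

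## 1 Introduction

Let a response $y$ be generated from covariates $x\in\mathbb R^d$ and independent noise $z$ by
$$
y=\max_{j\in[k]}\big(\langle a_j^\star,x\rangle+b_j^\star\big)+z,\qquad \|a_j^\star\|_0\le s, \tag{1}
$$
where $k\ge2$ and $1\le s\le d$. The slopes may have different supports. The task is to estimate the blocks $\theta_j^\star=[a_j^\star;b_j^\star]$ from $n$ independent observations. Two geometric quantities govern its difficulty: a lower bound $\kappa$ on the distance between slopes, and a lower bound $\pi_{\min}\le1/k$ on the probability that a given piece attains the maximum.

**Motivation.** Max-affine functions are a standard parametric model for convex regression [19]. Their least-squares fit is nonconvex, so much of the theory concerns algorithms started near the truth. Ghosh et al. [9] analyzed alternating minimization, Kim, Bahmani and Lee [14] an anchored convex program, and Kim and Lee [15] gradient methods. Kanj, Kim and Lee [11] introduced Sparse Gradient Descent (Sp-GD) for model (1). Kanj and Lee [12] recently treated differences of dense max-affine functions, with the same powers of $k$ and $\pi_{\min}$ as in [11].

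These results are nearly linear in $d$ or $s$, but they carry high powers of $k$ and $1/\pi_{\min}$. Approximating a convex function well takes many pieces, so these powers matter.

**Contributions.** We determine the right powers under the assumptions of [11], through an algorithm and matching statistical query (SQ) lower bounds. The algorithm has to differ from Sp-GD. Proposition 3.1 shows that the main theorem of [11] does not hold as stated: its step can increase the error, and its error bound omits a necessary dependence on $\pi_{\min}$.

**Optimization algorithm.** Trimmed Gradient Descent (Tr-GD) updates each piece using only the observations on which that piece currently wins by a margin.

**Theorem 1.1 (Informal).** *Let the covariates be sub-Gaussian and anti-concentrated with exponent $\zeta$. If every block starts within $\kappa(\pi_{\min}/k)^{1/(2\zeta)}$ of the truth, up to a logarithmic factor, then Tr-GD converges linearly to an $\epsilon$-accurate estimate given*
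$$
n=\tilde O\Big(s\,\pi_{\min}^{-(1+1/\zeta)}+\epsilon^{-2}\sigma_z^2\,ks\,\pi_{\min}^{-(1+2/\zeta)}\Big) \tag{2}
$$
*observations. For Gaussian covariates and well-spread slopes, both powers of $\pi_{\min}$ improve to $\pi_{\min}^{-1}$, and a radius of order $\kappa/\log(1/\pi_{\min})$ suffices.*

| | Covariates | Sample size | $\pi_{\min}\asymp1/k$ |
|---|---|---|---|
| Ghosh et al. [9] | Gaussian | $k\pi_{\min}^{-3}d$ | $k^4d$ |
| Kim, Bahmani, Lee [14] | Gaussian, no intercepts | $\pi_{\min}^{-4}d$ | $k^4d$ |
| Kim, Lee [15] | general | $k^4\pi_{\min}^{-12}d$ | $k^{16}d$ |
| Kanj, Kim, Lee [11] | general | $k^4\pi_{\min}^{-12}s$ | $k^{16}s$ |
| **Theorem 2.3** | general | $\pi_{\min}^{-3}s$ | $k^3s$ |
| **Corollary 2.7** | Gaussian, well-spread slopes | $\pi_{\min}^{-1}s$ | $ks$ |

*Table 1. Sample-size conditions in the respective theorems for local noiseless recovery, without logarithmic factors. "General" means sub-Gaussian and anti-concentrated with $\zeta=1/2$. Our results include the dense case $s=d$.*

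Several ingredients have precedents. Discarding observations near a decision boundary is the idea behind truncated amplitude flow in phase retrieval [20]. Letting iterates be less sparse than the target follows [10], and thresholding rules whose overhead is linear in the condition number appear in [1, 17]. Bounding curvature by counting observations outside slabs is the small-ball method [16]. Our main step is to show that, after trimming, the total effect of misassigned observations is controlled with no loss of a factor $k$.

**Lower bounds.** The second result shows that the exponents above are not artifacts of the analysis.

**Theorem 1.2 (Informal).** *For large $s$ and $d$, an efficient SQ algorithm needs both terms of (2), up to logarithmic factors. If the initial error per block may be a sufficiently large constant multiple of $\kappa(\pi_{\min}/k)^{1/(2\zeta)}$, it needs $\tilde\Omega(s^2)$ observations.*

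The proofs use the hidden-direction method of [7] and a moment argument from [3]. One construction hides a sparse direction of small variance, as [4, 13] do for linear regression. The other removes first-order information, as in lower bounds for single-index models [5, 6], along the boundaries between $\Theta(k^2)$ pairs of pieces.

**Paper organization.** Section 2 gives the algorithm and its guarantees, Section 3 the lower bounds, and Section 4 the remaining questions. The longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $\xi=[x;1]$. Positive constants $c,C$ may change between occurrences. We also set
$$
\Lambda=\log(1/\pi_{\min}),\qquad \Delta_n=\frac{ks\log((n\vee d)/s)+\log(1/\delta)}{n},
$$
where $\delta\in(0,1)$ is the failure probability. In proofs, $\pi$ abbreviates $\pi_{\min}$.

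## 2 Local Analysis with Trimmed Cells

### 2.1 Trimmed Gradient Descent Algorithm

For $\theta=[\theta_1;\dots;\theta_k]$ and $\tau\ge0$, define the trimmed cells
$$
\mathcal C_j(\theta,\tau)=\{x:\langle\theta_j-\theta_l,\xi\rangle>\tau\ \text{ for all } l\ne j\}.
$$
They are pairwise disjoint. Put $\mathcal C_j^\star=\mathcal C_j(\theta^\star,0)$ and $\pi_j=\mathbb P(x\in\mathcal C_j^\star)$.

Let $\Gamma_p=\{[a;b]:\|a\|_0\le p\}$, and let $\Psi_s$ be a nearest-point map onto $\Gamma_s$. We also use soft thresholding at a fixed sparsity level, $\mathcal S_m:\mathbb R^{d+1}\to\Gamma_m$. If $m\ge d$, it is the identity. Otherwise, let $\lambda$ be the $m$th largest of $|\alpha_1|,\dots,|\alpha_d|$. Then $\mathcal S_m(\alpha)$ replaces $\alpha_i$ by $\operatorname{sign}(\alpha_i)(|\alpha_i|-\lambda)_+$ for $i\le d$ and keeps the intercept.

**Algorithm 1 (Tr-GD).** The inputs are the data, $s$, $\pi_{\min}$, parameters $(\tau,r,\mu,m)$, and $\theta^0\in\Gamma_s^k$. For $t=0,1,\dots$, perform each step for all $j\in[k]$.

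1. *Pilot.* Set $\tilde\theta_j=\Psi_s(\theta_j^t)$.
2. *Trimming.* Set $I_j=\{i:x_i\in\mathcal C_j(\tilde\theta,\tau)\}$ and $n_j=|I_j|\vee n\pi_{\min}$.
3. *Descent.* Set
$$\alpha_j=\theta_j^t-\frac{\mu}{n_j}\sum_{i\in I_j}(\langle\theta_j^t,\xi_i\rangle-y_i)\xi_i,\qquad \beta_j=\mathcal S_m(\alpha_j).$$
4. *Safeguard.* Set $\theta_j^{t+1}=\beta_j$ if $\|\beta_j-\theta_j^0\|\le2r$, and $\theta_j^{t+1}=\theta_j^0$ otherwise.

Every iteration uses the same data and costs $O(n(d+ks))$ operations. If $s$-sparse output is wanted, applying $\Psi_s$ to the last iterate at most doubles its error.

### 2.2 Theoretical Analysis of Tr-GD

We use the covariate conditions of [11], except that isotropy is not needed.

**Assumption 2.1 (Sub-Gaussianity).** For some $\eta\ge1$, $\mathbb E e^{\langle u,x\rangle}\le e^{\eta^2\|u\|^2/2}$ for all $u\in\mathbb R^d$.

**Assumption 2.2 (Anti-concentration).** For some $\gamma\ge1$ and $\zeta\in(0,1/2]$, $\mathbb P(|\langle u,x\rangle+b|\le\epsilon)\le(\gamma\epsilon^2)^\zeta$ for all unit $u$, $b\in\mathbb R$ and $\epsilon>0$.

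The parameter ranges lose nothing: $\eta$ and $\gamma$ can be enlarged, and subdividing an interval shows that $\zeta>1/2$ is impossible. Throughout, $z$ is independent of $x$ and satisfies $\mathbb Ee^{\lambda z}\le e^{\lambda^2\sigma_z^2/2}$ for all $\lambda$. Let $\Theta(s,\kappa,\pi_{\min})$ be the set of $\theta^\star\in\Gamma_s^k$ with $\|a_j^\star-a_l^\star\|\ge\kappa$ for $j\ne l$ and $\pi_j\ge\pi_{\min}$ for all $j$.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, there are constants $c,C$ depending only on $(\eta,\gamma,\zeta)$, and parameters for Tr-GD depending only on $(s,k,\kappa,\pi_{\min},\eta,\gamma,\zeta)$, with the following property. Suppose that*
$$
n\ge C\Lambda^2\pi_{\min}^{-(1+1/\zeta)}\Big[s\log\frac{d}{s\pi_{\min}}+\log\frac1\delta\Big]. \tag{3}
$$
*Then, with probability at least $1-\delta$, for all $\theta^\star\in\Theta(s,\kappa,\pi_{\min})$, all $\theta^0\in\Gamma_s^k$ with*
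$$
\max_j\|\theta_j^0-\theta_j^\star\|\le c\,\kappa\,\Lambda^{-1/2}(\pi_{\min}/k)^{1/(2\zeta)}, \tag{4}
$$
*and all $t\ge0$,*
$$
\|\theta^t-\theta^\star\|^2\le\big(1-c\Lambda^{-2}\pi_{\min}^{1/\zeta}\big)^t\|\theta^0-\theta^\star\|^2+C\Lambda^3\pi_{\min}^{-(1+2/\zeta)}\sigma_z^2\Delta_n .
$$

**Remark 2.4.**

1. Compared with [11], condition (3) removes the factors $k^4$ and $\sigma_z^2\vee1$, and divides the exponent of $\pi_{\min}$ by four.
2. The initial estimate may depend on the data.
3. For $\zeta=1/2$ and balanced pieces, the relative radius in (4) is $k^{-2}$ per block, up to logarithms. It is $k^{-8}$ per block in [15], and $k^{-11/4}$ for the whole vector in [11]. The radius stated in [11] can exceed (4), for example when $k\ge 3$ is fixed and $\pi_{\min}\to0$. In that regime, Theorem 3.3 rules it out for SQ algorithms with $\tilde O(s)$ observations.

Theorem 2.3 follows from a guarantee that adapts to the shape of the cells.

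**Definition 2.5.** Let $\tau>0$ and $w\in(0,1]$. A parameter $\theta^\star\in\Gamma_s^k$ is *$(\tau,w)$-regular* if, for all $j\in[k]$ and $h\in\mathbb R^{d+1}$, we have $\pi_j\ge\pi_{\min}$ and
$$
\mathbb P\big(x\in\mathcal C_j(\theta^\star,2\tau),\ |\langle h,\xi\rangle|\ge w\|h\|\big)\ge\pi_j/2 .
$$

**Theorem 2.6.** *Let Assumption 2.1 hold and let $\theta^\star$ be $(\tau,w)$-regular. Run Tr-GD with margin $\tau$ and*
$$
L=\log\frac{2^{19}\eta^2}{\pi_{\min}w^2},\quad \mu=\frac1{64\eta^2L},\quad \nu=\frac{\mu w^2}{96},\quad m=\Big\lceil\frac{2s}\nu\Big\rceil,\quad r=\frac{\tau}{96\eta\sqrt L}.
$$
*There is an absolute constant $C$ such that, if*
$$
n\ge\frac{C}{\nu\pi_{\min}}\Big[s\log\frac d{s\pi_{\min}}+\log\frac1\delta\Big], \tag{5}
$$
*then with probability at least $1-\delta$, for all $\theta^0\in\Gamma_s^k$ with $\max_j\|\theta_j^0-\theta_j^\star\|\le r$ and all $t\ge0$,*
$$
\|\theta^t-\theta^\star\|^2\le(1-\nu)^t\|\theta^0-\theta^\star\|^2+\frac{C\sigma_z^2\Delta_n}{\nu w^2\pi_{\min}}. \tag{6}
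$$
*If $k\nu\le1$, this holds simultaneously for all $(\tau,w)$-regular $\theta^\star$.*

Call the slopes *$\omega$-spread* if there are unit vectors $v_j$ with
$$\langle a_j^\star-a_l^\star,v_j\rangle\ge\omega\|a_j^\star-a_l^\star\|\quad\text{for all } l\ne j.$$
Unit slopes with separation $\kappa$ are $\kappa/2$-spread, with $v_j=a_j^\star$. In particular, orthonormal slopes are $1/\sqrt2$-spread. The intercepts are unrestricted.

**Corollary 2.7.** *Let $x\sim N(0,I_d)$, and fix $\theta^\star\in\Theta(s,\kappa,\pi_{\min})$ with $\omega$-spread slopes, $\omega>0$. There are $c,C$ depending only on $\omega$ such that the following holds. If*
$$n\ge C\Lambda^3\pi_{\min}^{-1}\Big[s\log\frac d{s\pi_{\min}}+\log\frac1\delta\Big],$$
*then with probability at least $1-\delta$, suitably tuned Tr-GD satisfies*
$$
\|\theta^t-\theta^\star\|^2\le(1-c\Lambda^{-3})^t\|\theta^0-\theta^\star\|^2+C\Lambda^5\pi_{\min}^{-1}\sigma_z^2\Delta_n
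$$
*for all $t$ and all $\theta^0\in\Gamma_s^k$ with $\max_j\|\theta^0_j-\theta_j^\star\|\le c\kappa/\Lambda$.*

Up to logarithmic factors, this sample size is necessary for identifiability. If $n\pi_j\le s/2$, then with probability at least $1/2$ cell $j$ contains at most $s$ observations. Some small change in the $s+1$ free entries of $\theta_j^\star$ then leaves every response unchanged.

## 3 Lower Bounds for Sparse Max-Affine Regression

### 3.1 Obstructions to the Earlier Guarantee

Sp-GD uses untrimmed cells, the factor $1/|I_j|$ in place of $\mu/n_j$, and $\Psi_s$ in place of $\mathcal S_m$. The main theorem of [11] asserts that its squared error is at most $q^t\|\theta^0-\theta^\star\|^2+C\sigma_z^2\Delta_n$, with $q<1$ and $C$ absolute.

**Proposition 3.1.** *Let $d=s=1$, $k=2$ and $x\sim N(0,1)$.*

1. *There is a noiseless model with initial estimates arbitrarily close to the truth from which, with probability tending to one as $n\to\infty$, one Sp-GD step more than triples the error.*
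2. *Let $z\sim N(0,1)$, $\pi_{\min}\le1/4$ and $n\ge\pi_{\min}^{-3}$. There are two parameters in $\Theta(1,1,\pi_{\min})$, at distance $\frac12(n\pi_{\min})^{-1/2}$, such that every estimator has squared error at least $1/(16n\pi_{\min})$ with probability at least $1/4$ under one of them.*

*Proof.* For part 1, take $y=\max(0,x-2)$, $\theta_1^0=0$ and $\theta_2^0=[1-\epsilon;-2]$ with $\epsilon\in(0,1)$. Every $i\in I_2$ has $x_i>2$ and residual $-\epsilon x_i$. If $I_2\neq\varnothing$, the new slope error is $\epsilon(|I_2|^{-1}\sum_{I_2}x_i^2-1)>3\epsilon$.

For part 2, choose $b$ with $\mathbb P(x>b)=\pi$, and put $\epsilon=\frac12(n\pi)^{-1/2}\le\pi$. The functions $\max(0,x-b)$ and $\max(0,x-b+\epsilon)$ differ by at most $\epsilon$, on a set of probability at most $2\pi$. The Kullback–Leibler divergence between the two samples is thus at most $n\pi\epsilon^2=1/4$. Pinsker's inequality and Le Cam's two-point argument give the claim. ∎

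Part 1 contradicts the asserted contraction. Part 2 contradicts the asserted error bound when $n\asymp\pi_{\min}^{-13}$ and $\pi_{\min}\to0$. The contraction proof in [11] treats $\mathbf 1_{\{x\in\mathcal C\}}(\xi\xi^\top-I)$ as centered, but restricting to a cell changes the moments of $\xi$.

### 3.2 Statistical Query Lower Bounds

We use the $\mathrm{VSTAT}(n)$ model of [8], which describes methods that access $n$ observations through averages. A query is a function $\phi(x,y)\in[0,1]$. If $p=\mathbb E\phi$, any answer within $n^{-1}\vee\sqrt{p(1-p)/n}$ of $p$ is valid.

An *$n$-sample SQ algorithm* receives $\theta^0$ and all class parameters, makes at most $d^{\log d}$ adaptive queries, and returns $\hat\theta$. It *stalls* on an instance if, for some valid oracle,
$$\|\hat\theta-\theta^\star\|\ge\|\theta^0-\theta^\star\|$$
with probability at least $1/4$ over its own randomness.

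In both theorems below, fix $\zeta\in(0,1/2]$, $\kappa,\sigma_z>0$, $k\ge3$, $\pi_{\min}\le1/(4k)$, $s\ge2k$ and $d\ge2k^2s^2$. An instance is *admissible* if $\theta^\star\in\Theta(s,\kappa,\pi_{\min})$, $\theta^0\in\Gamma_s^k$, and $x$ is isotropic and satisfies Assumptions 2.1 and 2.2. The constants $\eta,\gamma,c,C$ depend only on $\zeta$.

**Theorem 3.2 (Sample size and error).** *Let $\epsilon>0$, $w=\pi_{\min}^{1/(2\zeta)}$ and $\vartheta=\sigma_z\sqrt{k-1}/(\epsilon w)$. Suppose that $s\ge3(1+\vartheta^2)^{3/2}/(\vartheta w^3)$ and*
$$
n\le\frac{c}{\log^4d}\Big(s\,\pi_{\min}^{-(1+1/\zeta)}+\epsilon^{-2}\sigma_z^2\,ks\,\pi_{\min}^{-(1+2/\zeta)}\Big).
$$
*Then every $n$-sample SQ algorithm stalls on an admissible instance with $\|\theta^0-\theta^\star\|=\epsilon$.*

**Theorem 3.3 (Radius).** *Suppose that*
$$n\le \frac{c\,s^2}{(1+\kappa/\sigma_z)\log^4d}.$$
*Then every $n$-sample SQ algorithm stalls on an admissible instance with*
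$$\max_j\|\theta_j^0-\theta_j^\star\|=C\kappa(\pi_{\min}/k)^{1/(2\zeta)}.$$

Theorem 3.2 matches both terms of (2), since $\vartheta$ can be small or large. By Theorem 3.3, enlarging the radius (4) by a factor $O(\sqrt\Lambda)$ changes the dependence on $s$ from linear to quadratic.

## 4 Discussion

Over the covariate class of [11], these results give the exponents of $s$, $k$ and $\pi_{\min}$ in the local sample size, the radius and the error.

Some limitations remain. The guarantees are local, and the parameters of Tr-GD use the class constants, although not $\sigma_z$. Theorems 3.2 and 3.3 concern SQ algorithms, with positive noise and polynomially large $s$ and $d$; they are not lower bounds for all estimators. For Gaussian covariates with arbitrary slopes, we do not close the gap between $s/\pi_{\min}$ and $s/\pi_{\min}^3$.

## Appendix A. Proof of Theorem 2.6

We show that every iteration contracts the error on one high-probability event. For $I\subset[n]$ and $U\subset[d]$, let $X_{I,U}$ have rows $\xi_i^\top$, $i\in I$, restricted to the coordinates $U\cup\{d+1\}$. Let $P_{I,U}$ be the orthogonal projector onto its column space. The next two lemmas are proved in Appendix B.

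**Lemma A.1.** *Under the hypotheses of Theorem 2.6, the following hold jointly with probability at least $1-\delta$.*

**(E1)** *For $p\in\{2s,3m\}$, all $I\subset[n]$ and all $h\in\Gamma_p$,*
$$\sum_{i\in I}\langle h,\xi_i\rangle^2\le32\eta^2(L|I|+D_p)\|h\|^2,$$
*where $D_{2s}=2^{-17}n\pi w^2/\eta^2$ and $D_{3m}=n\pi$.*

**(E2)** *For every $j$, the set $I_j^\star=\{i:x_i\in\mathcal C_j^\star\}$ has at most $2n\pi_j$ elements. For every $j$ and $h\in\Gamma_{2m}$, at least $n\pi_j/4$ indices satisfy both $x_i\in\mathcal C_j(\theta^\star,2\tau)$ and $|\langle h,\xi_i\rangle|\ge w\|h\|$. If $k\nu\le1$, this holds for all regular $\theta^\star$.*

**(E3)** *For every pilot $\tilde\theta\in\Gamma_s^k$, with trimmed index sets $I_j$, and all $U_1,\dots,U_k\subset[d]$ of size $3m\wedge d$,*
$$\sum_j\|P_{I_j,U_j}z_{I_j}\|^2\le Z:=C\sigma_z^2n\Delta_n/\nu .$$

**Lemma A.2.** *Let $m\ge4s$, $\varphi\in\Gamma_s$ and $\alpha\in\mathbb R^{d+1}$. Let $U\subset[d]$ contain the slope support of $\varphi$ and the indices of the $m\wedge d$ largest slope magnitudes of $\alpha$. If $e$ is the restriction of $\alpha-\varphi$ to $U\cup\{d+1\}$, then*
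$$\|\mathcal S_m(\alpha)-\varphi\|^2\le(1+2s/m)\|e\|^2.$$

Assume (E1)–(E3). If the safeguard rejects $\beta_j$, then $\|\beta_j-\theta_j^\star\|>r\ge\|\theta_j^0-\theta_j^\star\|$. Hence, whether or not it rejects,
$$
\|\theta_j^{t+1}-\theta_j^\star\|\le\|\beta_j-\theta_j^\star\|\wedge3r. \tag{7}
$$
Fix $t$, and write $h=\theta^t-\theta^\star$ and $\tilde h=\tilde\theta-\theta^\star$. Then $h_j\in\Gamma_{2m}$ and $\|h_j\|\le3r$. Since $\Psi_s$ is a nearest-point map, $\tilde h_j\in\Gamma_{2s}$ satisfies $\|\tilde h_j\|\le2\|h_j\|\le6r$.

**Step 1: misassigned observations.** Define
$$
B_l=\{i:|\langle\tilde h_l,\xi_i\rangle|>\tau/2\},\quad W_l=\sum_{i\in B_l}\langle\tilde h_l,\xi_i\rangle^2,\quad B=\bigcup_lB_l,\quad W=\sum_lW_l .
$$
Then $|B_l|\le4W_l/\tau^2$. By (E1) and the choice of $r$,
$$
W_l\le32\eta^2L\cdot\frac{4W_l}{\tau^2}\cdot36r^2+128\eta^2D_{2s}\|h_l\|^2=\frac{W_l}2+128\eta^2D_{2s}\|h_l\|^2 .
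$$
Rearranging and summing over $l$ gives
$$
\frac W{n\pi}\le\frac{w^2}{512}\|h\|^2. \tag{8}
$$
For $i\notin B$, the difference between any two pieces at $x_i$ changes by at most $\tau$ when $\theta^\star$ is replaced by $\tilde\theta$. Therefore
$$
x_i\in\mathcal C_j(\theta^\star,2\tau)\ \Longrightarrow\ i\in I_j\ \Longrightarrow\ i\in I_j^\star\qquad(i\notin B). \tag{9}
$$
For $i\in I_j$, write $y_i=\langle\theta_j^\star,\xi_i\rangle+c_i+z_i$. Piece $j$ of $\tilde\theta$ is maximal at $x_i$, so
$$0\le c_i=\max_l\langle\theta_l^\star-\theta_j^\star,\xi_i\rangle\le2\max_l|\langle\tilde h_l,\xi_i\rangle|.$$
By (9), $c_i=0$ unless $i\in B$. When $i\in B$, the last maximum is attained at some $l$ with $i\in B_l$. Since the $I_j$ are disjoint,
$$
\sum_j\|c_{I_j}\|^2\le4W. \tag{10}
$$

**Step 2: curvature.** Call $j$ *spoiled* if $|B\cap(I_j\cup I_j^\star)|>n\pi/8$. Each observation lies in at most two of the sets $I_j\cup I_j^\star$. Hence at most $16|B|/(n\pi)\le64W/(\tau^2n\pi)$ blocks are spoiled, and
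$$\sum_{j\text{ spoiled}}\|h_j\|^2\le\frac{576r^2W}{\tau^2n\pi}\le\frac W{n\pi}.$$
Suppose that $j$ is not spoiled. By (9) and (E2), $n_j\le3n\pi_j$, and at least $n\pi_j/8$ indices in $I_j$ satisfy $|\langle h_j,\xi_i\rangle|\ge w\|h_j\|$. Summing over these blocks and using $w\le 1$,
$$
\sum_j\frac1{n_j}\sum_{i\in I_j}\langle h_j,\xi_i\rangle^2\ge\frac{w^2}{24}\|h\|^2-\frac W{n\pi}. \tag{11}
$$

**Step 3: descent.** Choose $U_j$ of size $3m\wedge d$ containing the slope supports of $\theta_j^t$ and $\theta_j^\star$, and the indices of the $m\wedge d$ largest slope magnitudes of $\alpha_j$. Put $X_j=X_{I_j,U_j}$ and $q_j=P_{I_j,U_j}(c_{I_j}+z_{I_j})$. Identify $h_j$ with its restriction to $U_j\cup\{d+1\}$. The restriction of $\alpha_j-\theta_j^\star$ is
$$e_j=h_j-\frac\mu{n_j}X_j^\top(X_jh_j-q_j).$$
By (E1), $\|X_j\|^2\le32\eta^2(L|I_j|+n\pi)\le n_j/\mu$. Thus
$$
\begin{aligned}
\|e_j\|^2&\le\|h_j\|^2-\frac{2\mu}{n_j}\langle X_jh_j,X_jh_j-q_j\rangle+\frac\mu{n_j}\|X_jh_j-q_j\|^2\\
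&=\|h_j\|^2-\frac\mu{n_j}\|X_jh_j\|^2+\frac\mu{n_j}\|q_j\|^2 .
\end{aligned}
$$
By (10) and (E3), $\sum_j\|q_j\|^2\le8W+2Z$. Using $n_j\ge n\pi$, (11), (8) and $9/512\le1/48$, we obtain
$$
\sum_j\|e_j\|^2\le\Big(1-\frac{\mu w^2}{24}\Big)\|h\|^2+\frac{9\mu W+2\mu Z}{n\pi}\le(1-2\nu)\|h\|^2+\frac{2\mu Z}{n\pi}.
$$

**Step 4: thresholding.** Lemma A.2, the bound $2s/m\le\nu$, and (7) give
$$
\|\theta^{t+1}-\theta^\star\|^2\le(1+\nu)\sum_j\|e_j\|^2\le(1-\nu)\|\theta^t-\theta^\star\|^2+\frac{4\mu Z}{n\pi}.
$$
Iterating and using $\mu/\nu=96/w^2$ proves (6). The events (E1) and (E3) do not involve $\theta^\star$, so the uniform statement follows from the uniform version of (E2). ∎

## Appendix B. Proofs of the Auxiliary Lemmas

### B.1 Proof of Lemma A.1

We use three standard facts.

**(F1)** Suppose that $\mathbb Ee^{\langle u,V\rangle}\le e^{\varsigma^2\|u\|^2/2}$ for all $u$, and that $P$ is an orthogonal projector of rank $p$. Then $\mathbb E\exp(\|PV\|^2/(4\varsigma^2))\le2^{p/2}$. Indeed, for an independent standard Gaussian $G$, the left side equals $\mathbb E\exp(\langle PG,V\rangle/(\sqrt2\varsigma))\le\mathbb Ee^{\|PG\|^2/4}$.

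**(F2)** If $f_1,\dots,f_N$ are affine functions on $\mathbb R^p$ and $N\ge p$, then $(\mathbf 1_{\{f_i>0\}})_i$ takes at most $(eN/p)^p$ values. This is the Sauer–Shelah lemma for halfspaces. Apply it for each choice of supports. For a fixed margin and $N\ge s$ points, the tuple of trimmed index sets then takes at most
$$
(ed/s)^{ks}(eNk/s)^{2ks} \tag{12}
$$
values as $\theta$ ranges over $\Gamma_s^k$.

**(F3)** (Relative deviations [2, Theorem 5.1].) Suppose that a class of sets has at most $S$ traces on any $2n$ points, and let $\mathbb P_n$ be the empirical measure. With probability at least $1-8Se^{-n\epsilon^2/4}$, every set $A$ in the class satisfies
$$\mathbb P(A)-\mathbb P_n(A)\le\epsilon\sqrt{\mathbb P(A)},\qquad \mathbb P_n(A)-\mathbb P(A)\le\epsilon\sqrt{\mathbb P_n(A)}.$$

*Proof of (E1).* Fix a unit $h=[a;b]$ and put $V_i=\langle h,\xi_i\rangle^2/(8\eta^2)$. Then $V_i\le\langle a,x_i\rangle^2/(4\eta^2)+1/4$, so (F1) gives $\mathbb Ee^{V_i}\le\sqrt2e^{1/4}\le2$. Hence $\mathbb Ee^{(V_i-L)_+}\le1+2e^{-L}$. By Markov's inequality, with probability at least $1-e^{-u}$, all $I\subset[n]$ satisfy
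$$
\sum_{i\in I}V_i\le L|I|+\sum_{i=1}^n(V_i-L)_+\le L|I|+2ne^{-L}+u .
$$
Take a $1/2$-net of the unit sphere for each support of size $p\wedge d$. Together these nets have at most $(ed/s)^p5^{p+1}\le(ed/s)^{5p}$ points. Set $u=5p\log(ed/s)+\log(6/\delta)$ and take a union bound. Passing from the nets to the spheres multiplies a squared operator norm by at most $4$.

Finally, $2ne^{-L}=2^{-18}n\pi w^2/\eta^2$, $\nu\le w^2/\eta^2$ and $m\le3s/\nu$. So (5) gives $2ne^{-L}+u\le D_p$ for both values of $p$. The failure probability is at most $\delta/3$.

*Proof of (E2).* Consider the sets
$$\mathcal C_j(\theta^\star,\tau')\cap\{|\langle h,\xi\rangle|\ge\lambda\},\qquad j\in[k],\ \tau'\in\{0,2\tau\},\ h\in\Gamma_{2m},\ \lambda\ge0.$$
Applying (F2) to the parameters $(h,\lambda)$ on each support gives
$$
\log S\le Cm\big[\log(ed/s)+\log(en/m)+\log k\big]. \tag{13}
$$
If $k\nu\le1$, then $ks\le m$. In that case (13) remains valid when $\theta^\star$ also varies. This follows from (12) and
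$$ks\log\frac{enk}s=ks\log\frac{en}{ks}+2ks\log k\le m\log\frac{en}m+2m\log k.$$
Now $\log(en/m)=\log(en\pi/m)+\log(1/\pi)$ and $k\le1/\pi$. Hence (5), with a large enough constant, gives $8Se^{-n\pi/32}\le\delta/3$.

Apply (F3) with $\epsilon^2=\pi/8$. A set of probability at least $\pi_j/2$ then has empirical measure at least $\pi_j/4$. Also $\mathbb P_n(\mathcal C_j^\star)\le2\pi_j$, since otherwise $(\mathbb P_n-\mathbb P)/\sqrt{\mathbb P_n}$ would exceed $\sqrt{\pi/2}>\epsilon$ on this set.

*Proof of (E3).* We may assume $\sigma_z>0$. Condition on the covariates. For fixed $(I_j,U_j)_{j}$, the $I_j$ are disjoint, so the sum in (E3) is $\|Pz\|^2$ for a single projector $P$ of rank at most $k(3m+1)$. By (12), the logarithm of the number of choices is at most $C[km\log(ed/s)+ks\log(enk/s)]$. By (F1) and a union bound, with probability at least $1-\delta/3$ all these sums are at most
$$C\sigma_z^2\big[km\log(ed/s)+ks\log(enk/s)+\log(3/\delta)\big].$$
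Since $m\le3s/\nu$ and $n\ge eks$, this is at most $Z$. ∎

### B.2 Proof of Lemma A.2

The case $m\ge d$ is immediate. Otherwise let $S$ be the slope support of $\varphi$, let $T$ index the $m$ largest slope magnitudes of $\alpha$, and let $\lambda$ be the threshold.

On $S$, the squared error of an entry is at most $(|e_i|+\lambda)^2$. On $T\setminus S$ we have $|e_i|\ge\lambda$, and the squared error is $(|e_i|-\lambda)^2\le e_i^2-\lambda^2$. The other slope entries have zero error, and the intercept has error $e_{d+1}$. Since $|T\setminus S|\ge m-s$,
$$
\|\mathcal S_m(\alpha)-\varphi\|^2\le\|e\|^2+2\lambda\sqrt s\|e\|-(m-2s)\lambda^2\le\Big(1+\frac s{m-2s}\Big)\|e\|^2 .
$$
The claim follows from $m\ge4s$. ∎

## Appendix C. Proofs of Theorem 2.3 and Corollary 2.7

Put $R=\eta\sqrt{2\log(8/\pi)}\ge2$.

**Lemma C.1.** *Let Assumption 2.1 hold, $\theta^\star\in\Theta(s,\kappa,\pi)$ and $\epsilon\in(0,1]$. Suppose that, for all $j$, all unit $u$ and all $b$, each of the sets*
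$$
\mathcal C_j^\star\setminus\mathcal C_j(\theta^\star,2\tau),\qquad \mathcal C_j^\star\cap\{|\langle u,x\rangle+b|<\epsilon\} \tag{14}
$$
*has probability at most $\pi_j/4$. Then $\theta^\star$ is $(\tau,w)$-regular with $w=\epsilon/(4R)$.*

*Proof.* It suffices to show that $\mathbb P(x\in\mathcal C_j^\star,\,|\langle h,\xi\rangle|<w)\le\pi_j/4$ for unit $h=[a;b]$. If $\|a\|\ge1/(4R)$, this event lies in a set of the second type in (14). Otherwise $|b|>3/4$, and the event forces $|\langle a,x\rangle|>1/4\ge R\|a\|$. This has probability at most $2e^{-R^2/(2\eta^2)}=\pi/4$. ∎

**Proof of Theorem 2.3.** Take
$$
\tau=\frac{\kappa}{2\sqrt\gamma}\Big(\frac\pi{4k}\Big)^{1/(2\zeta)},\qquad \epsilon=\frac1{\sqrt\gamma}\Big(\frac\pi4\Big)^{1/(2\zeta)}.
$$
The first set in (14) is covered by $k-1$ slabs of half-width $2\tau/\kappa$. By Assumption 2.2, both sets have probability at most $\pi/4$. So every member of $\Theta(s,\kappa,\pi)$ is $(\tau,w)$-regular, with
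$$w^2\asymp\pi^{1/\zeta}/\Lambda,\qquad L\asymp\Lambda,\qquad \nu\asymp\pi^{1/\zeta}/\Lambda^2,\qquad r\asymp\kappa\Lambda^{-1/2}(\pi/k)^{1/(2\zeta)}.$$
Moreover $\nu\le w\le\pi\le1/k$, so the uniform version of Theorem 2.6 applies. ∎

**Proof of Corollary 2.7.** Here $\eta=1$. If $\mathbb P(A)>\pi_j/4$ and $\|v\|\le1/R$, then
$$
\mathbb P(A+v)=\mathbb E\big[\mathbf 1_A\,e^{-\langle v,x\rangle-\|v\|^2/2}\big]\ge e^{-2}\big(\mathbb P(A)-\mathbb P(\langle v,x\rangle>1)\big)>\frac{\pi_j}{8e^2}>\frac{\pi_j}{60}.
$$
So $\mathbb P(A)\le\pi_j/4$ whenever $\mathcal C_j^\star$ contains 60 disjoint translates of $A$ by vectors of norm at most $1/R$. We apply this to both sets in (14), with $\tau=\omega\kappa/(120R)$ and $\epsilon=\omega/(240R)$.

For the first set, translate by $iv_j/(60R)$, $i\in[60]$. Each increment raises every $\langle\theta_j^\star-\theta_l^\star,\xi\rangle$, $l\ne j$, by at least $2\tau$. Every positive multiple of the increment therefore maps $\mathcal C_j^\star$ into $\mathcal C_j(\theta^\star,2\tau)$. Hence the translates are disjoint and lie in $\mathcal C_j^\star$.

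For the second set, choose the sign in $v'=(v_j\pm\omega u)/2$ so that $|\langle u,v'\rangle|\ge\omega/2$. Then $\|v'\|\le1$ and $\langle a_j^\star-a_l^\star,v'\rangle\ge0$ for all $l$. The translates by $iv'/(60R)$ thus stay in $\mathcal C_j^\star$. They are disjoint because each increment moves $\langle u,x\rangle$ by at least $2\epsilon$.

Lemma C.1 and Theorem 2.6 now apply with $w\asymp\Lambda^{-1}$, $L\asymp\Lambda$, $\nu\asymp\Lambda^{-3}$ and $r\asymp\kappa/\Lambda$. ∎

## Appendix D. Proofs of Theorems 3.2 and 3.3

### D.1 A Hidden-Direction Lemma

Write $x=[v;g]$ with $\dim v\le k$. Let $K\le k$ and $s_0=\lceil s/2\rceil$, so that $s_0+k\le s$. Reserve $Ks_0$ disjoint groups of $ks$ coordinates of $g$, and assign $s_0$ groups to each $j\in[K]$. Draw $u_j$ by placing $\pm s_0^{-1/2}$ at one coordinate in each of its groups, with all signs and positions uniform and independent. Then $u=(u_1,\dots,u_K)$ is orthonormal.

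Fix a random triple $(v,\bar y,T)$ whose law does not depend on $u$, and an index $J=J(v)\in[K]$. With an independent standard Gaussian vector $G$, put
$$
g=Tu_J+(I-u_Ju_J^\top)G, \tag{15}
$$
and let $\bar P_u$ be the law of $(x,\bar y)$. Let $\chi^2(v,\bar y)$ be the chi-square divergence of the conditional law of $T$ from $N(0,1)$.

**Lemma D.1.** *Suppose that, for every $j\in[K]$,*
$$\mathbb E\big[\mathbf 1_{\{J=j\}}\,\mathbb E[T\mid v,\bar y]^2\big]\le A_1,\qquad \mathbb E\big[\mathbf 1_{\{J=j\}}\,\chi^2(v,\bar y)\big]\le A_2.$$
*Consider instances indexed by $u$ that share one $\theta^0$, have $\theta^\star-\theta^0$ odd in $u$, and have laws $P_u$ within total variation distance $1/(2n)$ of $\bar P_u$. If*
$$n\,(A_1/s+A_2/s^2)\log^4d\le c$$
*for a small absolute constant $c$, then every $n$-sample SQ algorithm stalls on one of them.*

*Proof.* Let $Q$ keep the law of $(v,\bar y)$ and make $g$ an independent standard Gaussian. In normalized Hermite polynomials,
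$$F_u:=\frac{d\bar P_u}{dQ}-1=\sum_{i\ge1}\lambda_i(v,\bar y)H_i(\langle u_J,g\rangle),$$
where $\lambda_1=\mathbb E[T\mid v,\bar y]$ and $\sum_i\lambda_i^2=\chi^2(v,\bar y)$.

Let $u'$ be an independent copy of $u$, and let $N$ count the groups in which both choose the same position. Then $\sum_j|\langle u_j,u_j'\rangle|\le N/s_0$. Hermite orthogonality gives
$$
|\langle F_u,F_{u'}\rangle_Q|=\Big|\mathbb E\sum_{i\ge1}\lambda_i^2\langle u_J,u_J'\rangle^i\Big|\le\frac{A_1N}{s_0}+\frac{A_2N^2}{s_0^2}.
$$
The variable $N$ is binomial with mean at most one, so $\mathbb Ee^N\le e^{e-1}$. Since $N^q\le(q/e)^qe^N$, we get $\|N\|_{L^q}\le q$ for all $q\ge2$. Take $q=2\lceil\log^2d\rceil$. For small $c$,
$$
\Xi:=\|\langle F_u,F_{u'}\rangle_Q\|_{L^q}\le4q^2\Big(\frac{A_1}{s_0}+\frac{A_2}{s_0^2}\Big)\le\frac1{8e^2n}.
$$
For a fixed query $\phi$, Cauchy–Schwarz in $L^2(Q^{\otimes q})$ yields
$$
\mathbb E_u\langle F_u,\phi\rangle_Q^q=\big\langle\mathbb E_uF_u^{\otimes q},(\phi-\mathbb E_Q\phi)^{\otimes q}\big\rangle\le(\Xi\operatorname{Var}_Q\phi)^{q/2}. \tag{16}
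$$
Put $p=\mathbb E_{P_u}\phi$, $p_0=\mathbb E_Q\phi$ and $D=|p-p_0|$. If $p_0$ is an invalid answer, then $D>1/n$ and $nD^2>p(1-p)$. In that case
$$\operatorname{Var}_Q\phi\le p_0(1-p_0)\le p(1-p)+D<2nD^2,\qquad |\langle F_u,\phi\rangle_Q|\ge D-\tfrac1{2n}\ge D/2.$$
Hence $\langle F_u,\phi\rangle_Q^2>\operatorname{Var}_Q\phi/(8n)$. By (16) and Markov's inequality, this has probability at most $(8n\Xi)^{q/2}\le e^{-q}$ over $u$.

Let the oracle answer $\mathbb E_Q\phi$ whenever this is valid, and fix the algorithm's random seed. The queries and the output $\hat\theta$ produced by the answers $\mathbb E_Q\phi$ do not depend on $u$. All these answers are valid with probability at least $1-d^{\log d}e^{-q}\ge3/4$.

By the parallelogram law, $\|\hat\theta-\theta^\star\|\ge\|\theta^0-\theta^\star\|$ for at least one of $u$ and $-u$. This event therefore has probability at least $1/2$. Both events occur together with probability at least $1/4$, and averaging over the seed gives the required instance. ∎

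### D.2 Proof of Theorem 3.2

**Covariates.** Let $K=k-1$ and $v\sim N(0,1)$, and note that $w\le\pi\le1/12$. Divide $\mathbb R$ into consecutive intervals $\mathcal J_1,\dots,\mathcal J_k$, the first $K$ of which have probability $2\pi$ each. Choose disjoint sets $\mathcal J_1',\dots,\mathcal J_K'\subset\mathcal J_k$, also of probability $2\pi$ each. For $j\le K$, let $J=j$ on $\mathcal J_j\cup\mathcal J_j'$, and let $J=1$ elsewhere.

Given $v$, let $T$ be centered Gaussian, with variance $w^2$ on $\mathcal J_j$ and $2-w^2$ on $\mathcal J_j'$ for $j\le K$, and variance $1$ elsewhere. Define $g$ by (15). The two changes of variance cancel, so $x$ is isotropic. Given $v$, the vector $g$ is centered Gaussian with covariance at most $2I$, so Assumption 2.1 holds with $\eta^2=2$.

For anti-concentration, fix a unit vector $[a;b]$ and an interval of length $2\lambda$. Given $v$, the variance of $\langle b,g\rangle$ lies in $[\|b\|^2/2,2\|b\|^2]$, except possibly on a set $\mathcal J_j$ with $\langle b,u_j\rangle^2>\|b\|^2/2$. There is at most one such $j$. We bound the probability that $av+\langle b,g\rangle$ falls in the interval in two parts.

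- Off this $\mathcal J_j$, the conditional law of $\langle b,g\rangle$ is at most twice $N(0,2\|b\|^2)$ as a measure. Since $a^2+2\|b\|^2\ge1$, this part contributes at most $2\lambda$.
- On $\mathcal J_j$, the conditional variance is constant and at least $w^2\|b\|^2$. If $a^2\ge1/2$, the density bound for $v$ gives a contribution of at most $2\lambda$. Otherwise the contribution is at most $2\pi(1\wedge 2\lambda/w)\le2\pi(2\lambda/w)^{2\zeta}=2(2\lambda)^{2\zeta}$.

The probability is therefore at most $8\lambda^{2\zeta}$, which is Assumption 2.2 with $\gamma=8^{1/\zeta}$.

**Model.** Choose affine functions $\psi_j(v)$ of slope $j$ such that $\psi_j$ is the largest on $\mathcal J_j$. Put $\epsilon_0=\epsilon/\sqrt K$ and $u_k=0$. The true pieces are $M\psi_j(v)+\epsilon_0\langle u_j,g\rangle$, the initial pieces are $M\psi_j(v)$, and $z\sim N(0,\sigma_z^2)$. Thus $\|\theta^0-\theta^\star\|=\epsilon$.

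For $v\in\mathcal J_j$, let $\bar y$ be the $j$th true piece plus $z$. The law of $(v,\bar y,T)$ does not depend on $u$. As $M\to\infty$, the probability that this piece is not the unique maximizer tends to zero, for each of the finitely many $u$. Take $M\ge\kappa$ so large that this probability is at most $\pi\wedge1/(2n)$. Then the instances are admissible and satisfy the total variation condition of Lemma D.1.

**Moments.** On $\mathcal J_j$ with $j\le K$, the response reveals $\epsilon_0T+z$. The conditional law of $T$ is $N(\bar T,\varsigma^2)$, where
$$\mathbb E[\bar T^2\mid v]=\frac{w^2}{1+\vartheta^2},\qquad \varsigma^2=\frac{w^2\vartheta^2}{1+\vartheta^2}.$$
Elsewhere the conditional mean of $T$ is zero. So we can take $A_1=2\pi w^2/(1+\vartheta^2)$.

For $0<\varsigma^2<2$, a Gaussian integral gives
$$1+\chi^2\big(N(\bar T,\varsigma^2)\,\|\,N(0,1)\big)=\frac{\exp(\bar T^2/(2-\varsigma^2))}{\varsigma\sqrt{2-\varsigma^2}}.$$
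On $\mathcal J_j$, the mean of this expression is at most $(1-2w^2)^{-1/2}/\varsigma\le2/\varsigma$. On $\mathcal J_j'$, the same formula with mean zero and variance $2-w^2$ gives at most $1/w\le1/\varsigma$. So we can take $A_2=6\pi/\varsigma$.

The hypothesis on $s$ says that $A_2/s\le A_1$. Finally,
$$\frac1{A_1}=\frac12\Big(\pi^{-(1+1/\zeta)}+(k-1)\sigma_z^2\epsilon^{-2}\pi^{-(1+2/\zeta)}\Big),$$
so Lemma D.1 proves the theorem. ∎

### D.3 Proof of Theorem 3.3

**Covariates.** Use one hidden vector $u$, so that $K=J=1$. Put $\varrho=(\pi/k)^{1/(2\zeta)}\le1/36$ and $k_0=\lfloor(k-1)/2\rfloor\ge k/4$.

Draw a label as follows. Each pair $(j,l)$ with $j\le k_0<l\le2k_0$ has probability $2\pi/k_0\le8\varrho^{2\zeta}$. The remaining mass is shared equally by the one or two singletons $j>2k_0$.

Independently draw $V$ uniform on $[-1,1]^k$, $U$ uniform on $[-\frac12,\frac12]$, and $Y$ uniform on $[\frac12,\frac32]$. Draw a sign $S$, depending only on $(U,Y)$, with $\mathbb E[S\mid U,Y]=U/Y$. Set $T=SY-U$. Then
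$$
\mathbb E[T\mid U,Y]=0,\qquad \mathbb ET^2=\mathbb EY^2-\mathbb EU^2=1,\qquad |T|\le2. \tag{17}
$$
Given $U$, the density of $T$ is at most one.

For a singleton label $j$, set $v_j=5+V_j$. For a pair $(j,l)$, set
$$v_j=5+V_j+\varrho U,\qquad v_l=5+V_j-\varrho U.$$
All other coordinates are $v_i=V_i$. Define $g$ by (15).

For anti-concentration, fix a unit vector $[a;b]$ and an interval of length $2\lambda$. Suppose first that $\|b\|^2\ge1/2$. Given $v$, the variable $\langle b,g\rangle$ is a linear combination of $T$ and an independent standard Gaussian. One coefficient has magnitude at least $1/2$, so its density is at most $2$.

Now suppose that $\|a\|^2\ge1/2$. Given the label, $U$ and $g$, the linear form equals a constant plus $\langle a',V\rangle$. Here $a'=a$ for a singleton, and $\|a'\|^2=\|a\|^2+2a_ja_l$ for a pair. Call a pair *exceptional* if $2a_ja_l<-\frac34\|a\|^2$. Two distinct pairs satisfy $2|a_ja_l|+2|a_{j'}a_{l'}|\le\sqrt2\|a\|^2$, so at most one pair is exceptional.

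- For a label that is not exceptional, $\langle a',V\rangle$ is log-concave with variance at least $1/24$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [18, Lemma 5.5]. The conditional probability of the interval is thus at most $10\lambda$.
- For the exceptional pair, $(a_j-a_l)^2\ge-4a_ja_l\ge3/4$. Given $V$ and $G$, the form equals a constant plus $\varrho(a_j-a_l)U+\langle b,u\rangle T$. The density of $(U,T)$ is at most one and $|T|\le2$. So the conditional probability is at most $1\wedge10\lambda/\varrho\le(10\lambda/\varrho)^{2\zeta}$.

In total, the probability is at most $10\lambda+8(10\lambda)^{2\zeta}$, which gives Assumption 2.2.

The vector $x$ differs from $[V;(I-uu^\top)G]$ by a vector of norm at most an absolute constant. Hence $x-\mathbb Ex$ satisfies Assumption 2.1 with an absolute $\eta$. Together with anti-concentration, this shows that $\Sigma=\operatorname{Cov}(v)$ satisfies $cI\preceq\Sigma\preceq CI$.

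By (17), $\mathbb E[g\mid v]=0$ and $\mathbb Egg^\top=I$. Replacing $v$ by $\Sigma^{-1/2}(v-\mathbb Ev)$ therefore makes $x$ centered and isotropic. This map does not depend on $u$, and it changes $\eta$ and $\gamma$ only by factors depending on $\zeta$. We use the whitened covariates, but continue to write the model in terms of $v$.

**Model.** The initial pieces are $Mv_j$. The true pieces are
$$
M(v_j+\varrho\langle u,g\rangle)\ \ (j\le k_0),\qquad M(v_j-\varrho\langle u,g\rangle)\ \ (k_0<j\le2k_0),\qquad Mv_j\ \ (j>2k_0).
$$
In whitened coordinates, the slopes have at most $k+s_0\le s$ nonzero entries. They are $\kappa$-separated for $M=C\kappa$. The largest initial block error is $M\varrho$. Let $z$ be uniform on $[-\sigma_z,\sigma_z]$ and put $\bar y=y$.

On a singleton label, that piece is the maximizer. On a pair $(j,l)$, pieces $j$ and $l$ equal $M(5+V_j\pm\varrho SY)$, and all others are below $2M$. Hence
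$$y=M(5+V_j+\varrho Y)+z=M\big(\tfrac12(v_j+v_l)+\varrho Y\big)+z.$$
Since $\mathbb ES=0$, each piece $j\le2k_0$ is active with probability $k_0\cdot(2\pi/k_0)/2=\pi$. Each singleton has probability at least $\pi$. The instances are therefore admissible.

**Moments.** The pair $(v,y)$ is a function of the label and $(V,U,Y,z)$. So (17) gives $\mathbb E[T\mid v,y]=0$, and we can take $A_1=0$.

Given $v$, the joint density $p(T,y)$ is at most $1/(2\sigma_z)$, and $y$ lies in an interval of length $M\varrho+2\sigma_z$. Writing $\varphi$ for the standard Gaussian density,
$$
1+\mathbb E[\chi^2(v,y)\mid v]=\iint\frac{p(T,y)^2}{p(y)\varphi(T)}\,dT\,dy\le\frac{1}{2\sigma_z\varphi(2)}\iint\frac{p(T,y)}{p(y)}\,dT\,dy\le\frac{M\varrho+2\sigma_z}{2\sigma_z\varphi(2)} .
$$
So we can take $A_2=C(1+\kappa/\sigma_z)$, and Lemma D.1 proves the theorem. ∎
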